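\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\epi}{epi}
\DeclareMathOperator{\dist}{dist}

\title{\textbf{Tangent and Normal Cones at Infinity beyond Polyhedra:\\ Universality and Hardness for Convex Quadratic Sets}}
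\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far the formula of Bao and Nam for the tangent and normal cones at infinity of a polyhedron extends to sets defined by linear and convex quadratic inequalities. With one quadratic inequality, and for any choice of the coordinates that tend to infinity, both cones remain polyhedral. We give an explicit formula and, for rational data, polynomial-time membership tests. When a single coordinate is required to tend to infinity, this extension is the last one possible. With two quadratic inequalities, membership in the normal cone is NP-hard, and its semidefinite lifts can require superpolynomial size. With twelve, the cones may have no semidefinite lift. With no limit on the number of inequalities, the product of any closed convex semialgebraic cone with a line is linearly isomorphic to such a tangent cone, and the line cannot be omitted in general. For strictly feasible rational systems, membership in the tangent and normal cones is complete for the universal and existential theories of the reals, respectively.
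\end{abstract}

\section{Introduction}

At a point of a convex set given by smooth convex inequalities, the tangent and normal cones are easy to obtain: under Slater's condition, one reads them off the gradients of the active constraints. Variational analysis at infinity replaces the point by sequences along which the coordinates in a given index set $I$ become unbounded. The resulting cones enter optimality conditions for problems without minimizers, so it is important to know when they can be obtained from the constraints as well.

Nguyen and Pham \cite{NP} defined the Clarke cones $T(\infty_I;\Omega)$ and $N(\infty_I;\Omega)$. Kim, Nguyen, and Pham \cite{KNP} defined a limiting normal cone, of which a directional version appears in \cite{KTN}. Bao and Nam \cite{BN} developed the theory for convex sets and functions. For a polyhedron $\Omega=\{x\mid \ip{a_j}{x}\le b_j,\ j=1,\dots,m\}$ and an arbitrary index set, they proved in \cite[Theorem~3.13]{BN} that
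\begin{equation}\label{eq:BN}
N(\infty_I;\Omega)=\sum_{j\in J}\R_+a_j,
\end{equation}
where $J$ indexes the inequalities that are active at points with arbitrarily large $I$-coordinates. For other convex sets, their recession estimates and intersection rule give inclusions.

To our knowledge, \eqref{eq:BN} has not been extended to nonlinear constraints, and no lower bounds for these cones are available. Nearby work concerns attainment and escape rates for convex programs \cite{VN} and the computation of normal cones at finite points by quantifier elimination \cite{MU}.

We study the first class after polyhedra, namely sets given by linear and convex quadratic inequalities. Their recession cones are polyhedral. Under Slater's condition, so are all their tangent and normal cones at finite points. One might therefore expect a version of \eqref{eq:BN} for the whole class. We show that there is one for a single quadratic inequality, and that in general the cones at infinity are as complicated as arbitrary closed convex semialgebraic cones.

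Our results are the following. The number of linear inequalities is unrestricted throughout.
\begin{itemize}
\item For one quadratic inequality and every index set, the normal cone at infinity is the right-hand side of \eqref{eq:BN} plus one explicit polyhedral cone (Theorem~\ref{thm:one}). For rational data, membership in either cone can be decided in polynomial time (Corollary~\ref{cor:poly}).

\item A cone $C$ is closed, convex, and semialgebraic if and only if $C\times\R$ is linearly isomorphic to $T(\infty_I;\Omega)$ for some convex quadratic set $\Omega$. One can always take $I=\{1\}$ and, if $C$ is pointed, a set whose recession cone is a ray (Theorem~\ref{thm:univ}). The factor $\R$ is needed already for the Lorentz cone (Proposition~\ref{prop:line}).

\item For strictly feasible rational systems, membership is $\forall\R$-complete for the tangent cone and $\exists\R$-complete for the normal cone. With two quadratic inequalities, the problems are co-NP-hard and NP-hard. Hardness holds for $I=\{1\}$, even when the asymptotically active inequalities are known (Theorem~\ref{thm:hard}).

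\item Two further lower bounds, again for $I=\{1\}$, need no complexity assumption. Two quadratic inequalities can force all semidefinite lifts of the normal cone to have superpolynomial size, and twelve can rule out such lifts altogether (Theorem~\ref{thm:lifts}).
\end{itemize}

The negative results rely on $I$ being a proper subset of the coordinates; see Remark~\ref{rem:full}. This is allowed in \eqref{eq:BN}, and it is the setting of the marginal-function rule of \cite{BN}; see Remark~\ref{rem:marginal}. They all come from one construction (Proposition~\ref{prop:real}). It starts from the familiar fact that an indefinite quadratic form is a difference of convex ones, so that the region where one convex inequality is active can be prescribed by nonconvex conditions. The construction then makes the normals from that region determine the cone at infinity.

Section~2 fixes notation and gathers the tools we need. Section~3 treats one quadratic inequality. Section~4 contains the construction and the universality theorem, and Section~5 derives the lower bounds. We end with some open questions.

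\section{Preliminaries}

For $S\subset\R^n$, write $S^\circ:=\{v\mid \ip{v}{x}\le0\text{ for all }x\in S\}$. A convex cone is \emph{pointed} if it contains no line. Two cones are \emph{linearly isomorphic} if a linear bijection between their spans maps one onto the other. For a closed convex set $\Omega$ and $x\in\Omega$, let $T(x;\Omega):=\cl\cone(\Omega-x)$ and $N(x;\Omega):=T(x;\Omega)^\circ$, and let $\Omega^\infty$ be the recession cone.

Given a nonempty set $I\subset\{1,\dots,n\}$, put $\pi_I(x):=(x_i)_{i\in I}$ and $L:=\ker\pi_I$. A sequence $\{x_k\}$ \emph{escapes} if $\|\pi_I(x_k)\|\to\infty$. Whenever a cone at infinity is mentioned, $\pi_I(\Omega)$ is understood to be unbounded.

\begin{definition}[\cite{NP,KNP,BN}]
Let $\Omega\subset\R^n$ be closed and convex.
\begin{enumerate}[\rm(i)]
\item The \emph{tangent cone at infinity} $T(\infty_I;\Omega)$ consists of all $d$ such that, for every escaping sequence $\{x_k\}\subset\Omega$ and every $t_k\searrow0$, there are $d_k\to d$ with $x_k+t_kd_k\in\Omega$.
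\item The \emph{normal cone at infinity} is $N(\infty_I;\Omega):=T(\infty_I;\Omega)^\circ$.
\item The \emph{limiting normal cone at infinity} $N^M(\infty_I;\Omega)$ consists of all limits of sequences $v_k\in N(x_k;\Omega)$, where $\{x_k\}\subset\Omega$ escapes.
\end{enumerate}
\end{definition}

\begin{proposition}[{\cite[Propositions~3.2, 3.6, and 3.9]{BN}}]\label{prop:BN}
Let $\Omega$ be closed and convex. Then $T(\infty_I;\Omega)$ is a closed convex cone containing $\Omega^\infty$, and $N^M(\infty_I;\Omega)\subset N(\infty_I;\Omega)$. Moreover, $d\in T(\infty_I;\Omega)$ if and only if $\dist(d;T(x_k;\Omega))\to0$ for every escaping sequence $\{x_k\}\subset\Omega$.
\end{proposition}

We will use three elementary consequences.

\begin{lemma}\label{lem:basic}
Let $\Omega$ be closed and convex. Then:
\begin{enumerate}[\rm(i)]
\item $T(\infty_I;\Omega)=N^M(\infty_I;\Omega)^\circ$ and $N(\infty_I;\Omega)=\cl\conv N^M(\infty_I;\Omega)$;
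\item if $d\in\Omega^\infty\setminus L$, then $(\Omega^\infty)^\circ\cap d^\perp\subset N^M(\infty_I;\Omega)$;
\item every $v\in N^M(\infty_I;\Omega)$ is orthogonal to some nonzero vector of $\Omega^\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Proposition~\ref{prop:BN} gives $T(\infty_I;\Omega)\subset N^M(\infty_I;\Omega)^\circ$. If $d\notin T(\infty_I;\Omega)$, then $\dist(d;T(x_k;\Omega))\ge\varepsilon>0$ along some escaping sequence. Separation yields unit vectors $v_k\in N(x_k;\Omega)$ with $\ip{v_k}{d}\ge\varepsilon$. A cluster point $v$ lies in $N^M(\infty_I;\Omega)$ and satisfies $\ip{v}{d}>0$. This proves the first equality, and the second follows by polarity.

(ii) Fix $x^0\in\Omega$ and $v\in(\Omega^\infty)^\circ\cap d^\perp$. Let $p_k$ be the projection of $k(d+v)$ onto $\Omega$, so that $v_k:=d+v-p_k/k\in N(p_k;\Omega)$. Since $x^0+kd\in\Omega$, we have $\|v_k\|\le\|v-x^0/k\|$. Hence, along a subsequence, $p_k/k\to p\in\Omega^\infty$ and $\|d+v-p\|\le\|v\|$. Squaring gives $\|d-p\|^2\le2\ip{v}{p}\le0$. Thus $p=d$, the subsequence of $\{p_k\}$ escapes, and $v_k\to v$ along it.

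(iii) Let $v_k\in N(x_k;\Omega)$ tend to $v$, where $\{x_k\}$ escapes. We may assume that $x_k/\|x_k\|\to d\in\Omega^\infty$. For fixed $x^0\in\Omega$, the inequality $\ip{v_k}{x_k-x^0}\ge0$ gives $\ip{v}{d}\ge0$. Proposition~\ref{prop:BN} gives the opposite inequality.
\end{proof}

\begin{definition}
A \emph{convex quadratic set} is a nonempty set $\Omega=\{x\in\R^n\mid g_j(x)\le0,\ j=1,\dots,m\}$, where the $g_j$ are convex polynomials of degree at most two. An inequality is \emph{quadratic} if $g_j$ has degree two, and \emph{linear} otherwise. It is \emph{asymptotically active} if it holds with equality along an escaping sequence in $\Omega$. The system is \emph{strictly feasible} if all $g_j$ are negative at a common point.
\end{definition}

If $g_j(x)=\frac12\ip{Q_jx}{x}+\ip{c_j}{x}+\gamma_j$, then $\Omega^\infty$ is the polyhedral cone $\{d\mid Q_jd=0,\ \ip{c_j}{d}\le0\text{ for all }j\}$. If some point of $\Omega$ satisfies all quadratic inequalities strictly, then by \cite[Theorems~28.2 and 28.3]{R},
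\begin{equation}\label{eq:KKT}
N(x;\Omega)=\Big\{\sum_j\lambda_j\nabla g_j(x)\ \Big|\ \lambda_j\ge0,\ \lambda_jg_j(x)=0\Big\}\quad\text{for all }x\in\Omega.
\end{equation}
Finally, a nonempty polyhedron $P$ is the sum of a polytope and $P^\infty$, and linear images of $P^\infty$ are closed \cite[Section~19]{R}. Hence, for every linear map $\Psi$,
\begin{equation}\label{eq:cluster}
x_k\in P,\quad \|\Psi x_k\|\to\infty,\quad \Psi x_k/\|\Psi x_k\|\to\zeta\qquad\Longrightarrow\qquad\zeta\in\Psi(P^\infty).
\end{equation}

\section{Cones at Infinity: The Case of One Quadratic Inequality}

In this section we consider a nonempty set
\begin{equation}\label{eq:one}
\Omega=\{x\in P\mid q(x)\le0\},\qquad P=\{x\in\R^n\mid\ip{a_j}{x}\le b_j,\ j=1,\dots,m\},
\end{equation}
where $q(x)=\frac12\ip{Qx}{x}+\ip{c}{x}+\gamma$ and $Q$ is symmetric positive semidefinite. Fix $x^0\in\Omega$, and put
\[
K:=P^\infty,\qquad K_0:=\{d\in K\mid Qd=0,\ \ip{c}{d}=0\},\qquad\Psi x:=(Qx,\ip{c}{x}).
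\]
Let $J$ be the set of indices $j$ for which $\ip{a_j}{x}\le b_j$ is asymptotically active in $\Omega$. Along an escaping sequence in $\Omega$, the indices of the active linear inequalities eventually belong to $J$. We first describe when such sequences exist.

\begin{lemma}\label{lem:escape}
Let $\Omega$ be given by \eqref{eq:one}.
\begin{enumerate}[\rm(i)]
\item If $K_0\subset L$, then $\|\Psi x_k\|\to\infty$ for every escaping sequence $\{x_k\}\subset P$.
\item The set $\pi_I(\Omega)$ is unbounded if and only if $K_0\not\subset L$ or
\begin{equation}\label{eq:d0}
K\not\subset L\quad\text{and}\quad\text{there is }d_0\in K\text{ with }Qd_0=0,\ \ip{c}{d_0}=-1.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Otherwise, a subsequence lies in a polyhedron $\{x\in P\mid\|\Psi x\|_\infty\le\beta\}$. This polyhedron is the sum of a polytope and $K_0$, so its image under $\pi_I$ is bounded, a contradiction.

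(ii) Since $K_0\subset\Omega^\infty$, the condition $K_0\not\subset L$ is sufficient. Assume \eqref{eq:d0}. As $d_0\in\Omega^\infty$, we may suppose that $d_0\in L$. Note that $q(x+\mu d_0)=q(x)-\mu$. For $y\in K\setminus L$, the points $x^0+ky+\max\{q(x^0+ky),0\}d_0$ therefore lie in $\Omega$, and they escape.

Conversely, let $\{x_k\}\subset\Omega$ escape, and assume that $K_0\subset L$. Since $\pi_I(P)$ is unbounded, $K\not\subset L$. By (i), $\sigma_k:=\|\Psi x_k\|\to\infty$. The inequality $q(x_k)\le0$ gives
\[
\|Qx_k\|^2\le\|Q\|\ip{Qx_k}{x_k}\le2\|Q\|(\sigma_k+|\gamma|),\qquad\ip{c}{x_k}\le-\gamma.
\]
Hence $\Psi x_k/\sigma_k\to(0,-1)$, and \eqref{eq:cluster} provides $d_0$.
\end{proof}

The next theorem reduces to \eqref{eq:BN} when $q\equiv-1$. It needs no constraint qualification.

\begin{theorem}\label{thm:one}
Let $\Omega$ be given by \eqref{eq:one}, with $\pi_I(\Omega)$ unbounded. Then
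\begin{equation}\label{eq:formula}
N(\infty_I;\Omega)=\sum_{j\in J}\R_+a_j+G,\qquad
G:=\begin{cases}\rge Q+\R_+c,&K_0\not\subset L,\\ Q(K),&K_0\subset L.\end{cases}
\end{equation}
In particular, $T(\infty_I;\Omega)$ and $N(\infty_I;\Omega)$ are polyhedral.
\end{theorem}

\begin{proof}
Denote the polyhedral cone $\sum_{j\in J}\R_+a_j+G$ by $D$. Each $a_j$ with $j\in J$ is normal to $\Omega$ along an escaping sequence, so it belongs to $N(\infty_I;\Omega)$. It remains to prove that $G\subset N(\infty_I;\Omega)\subset D$.

\smallskip\noindent\emph{Case 1: $K_0\not\subset L$.} For $d\in K_0\setminus L$ we have $G\subset(\Omega^\infty)^\circ\cap d^\perp$. Thus $G\subset N(\infty_I;\Omega)$ by Lemma~\ref{lem:basic}(ii).

If $w\in D^\circ$, then $Qw=0$, $\ip{c}{w}\le0$, and $\ip{a_j}{w}\le0$ for $j\in J$. So $w$ is a feasible direction at every point of $\Omega$ whose active linear inequalities are indexed in $J$. By Proposition~\ref{prop:BN}, $w\in T(\infty_I;\Omega)$. Taking polars gives $N(\infty_I;\Omega)\subset D$.

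\smallskip\noindent\emph{Case 2: $K_0\subset L$.} Now \eqref{eq:d0} holds. Let $y\in K\setminus L$ with $Qy\ne0$, and set
\[
x_k:=x^0+ky+q(x^0+ky)\,d_0.
\]
The coefficient of $d_0$ grows like a positive multiple of $k^2$. For large $k$ we thus have $x_k\in P$ and $q(x_k)=0$. The sequence escapes, because of the last term if $d_0\notin L$ and because of $ky$ otherwise. Since $\nabla q(x_k)/k\to Qy$, we get $Qy\in N(\infty_I;\Omega)$. This is trivially true when $Qy=0$, and $K\setminus L$ is dense in $K$. Hence $G\subset N(\infty_I;\Omega)$.

By Lemma~\ref{lem:basic}(i), it now suffices to show that every $v\in N^M(\infty_I;\Omega)$ lies in $D$. Take an escaping sequence $\{x_k\}\subset\Omega$ and $v_k\in N(x_k;\Omega)$ with $v_k\to v$. We may assume that the set $A\subset J$ of active linear indices at $x_k$ does not depend on $k$. Since $q(x^0+d_0)<0$, formula \eqref{eq:KKT} gives
\[
v_k=n_k+\lambda_k\nabla q(x_k),\qquad n_k\in\sum_{j\in A}\R_+a_j,\quad\lambda_k\ge0,\quad\lambda_kq(x_k)=0.
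\]
If $\lambda_k=0$ infinitely often, then $v\in D$. So assume that $q(x_k)=0$ for all $k$. Then $\|Qx_k\|\to\infty$. Indeed, along a subsequence with $Qx_k$ bounded, $\ip{Qx_k}{x_k}$ and hence $\ip{c}{x_k}$ would be bounded, contrary to Lemma~\ref{lem:escape}(i).

Apply \eqref{eq:cluster} to the map $Q$ and the face $\{x\in P\mid\ip{a_j}{x}=b_j,\ j\in A\}$. After passing to a subsequence, we find $y\in K$ such that
\[
\nabla q(x_k)/\|Qx_k\|\to Qy,\qquad\|Qy\|=1,\qquad\ip{a_j}{y}=0\quad(j\in A).
\]
Therefore $\ip{v_k}{y}=\lambda_k\|Qx_k\|\big(\ip{Qy}{y}+o(1)\big)$. Since $\ip{Qy}{y}>0$, the numbers $\lambda_k\|Qx_k\|$ converge to some $\beta\ge0$. It follows that $v-\beta Qy=\lim n_k\in\sum_{j\in A}\R_+a_j$, and so $v\in D$.
\end{proof}

\begin{corollary}\label{cor:poly}
For sets \eqref{eq:one} with rational data, membership of a rational vector in $T(\infty_I;\Omega)$ or in $N(\infty_I;\Omega)$ can be decided in polynomial time.
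\end{corollary}

\begin{proof}
An index $j$ belongs to $J$ exactly when $F_j:=\{x\in\Omega\mid\ip{a_j}{x}=b_j\}$ has unbounded image under $\pi_I$. Whether $F_j$ is nonempty is decided by minimizing $q$ over a polyhedron, which can be done exactly in polynomial time \cite{KTK}. A nonempty $F_j$ again has the form \eqref{eq:one}, and the conditions of Lemma~\ref{lem:escape}(ii) are checked by $O(n)$ linear programs. The same is true of the case distinction in \eqref{eq:formula}. Membership in the cone \eqref{eq:formula} or in its polar is then a linear programming problem.
\end{proof}

\section{Universality of Tangent Cones at Infinity}

We now allow several quadratic inequalities. Our examples are epigraphs of functions that are positively homogeneous of degree two.

\subsection{The Homogeneous Case}

\begin{lemma}\label{lem:hom}
Let $P=\{z\mid\ip{a_j}{z}\le0,\ j=1,\dots,m\}$ be contained in $\{z\mid z_1\ge0\}$, and assume that $P_+:=\{z\in P\mid z_1>0\}$ is nonempty. Let $f=\max_iq_i$ for finitely many positive definite quadratic forms $q_i$, and set
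\[
\Omega:=\{(z,r)\mid z\in P,\ q_i(z)\le r\text{ for all }i\},\qquad I:=\{1\}.
\]
Then $\Omega^\infty=\{0\}\times\R_+$ and $T(\infty_I;\Omega)=V^\circ\times\R$, where
\[
V:=\{a_j\mid\ip{a_j}{z}=0\text{ for some }z\in P_+\}\cup\{\nabla q_i(z)\mid z\in P_+,\ q_i(z)=f(z)\}.
\]
\end{lemma}

\begin{proof}
The formula for $\Omega^\infty$ follows from positive definiteness. For $z\in P_+$, the points $(kz,k^2f(z))\in\Omega$ escape, and the same inequalities are active at all of them. The corresponding normals are $(a_j,0)$ and $(\nabla q_i(z),-1/k)$. Hence $V\times\{0\}\subset N^M(\infty_I;\Omega)$, and $T(\infty_I;\Omega)\subset V^\circ\times\R$.

Conversely, let $\delta\in V^\circ$, and let $(z,r)\in\Omega$ with $z_1>0$. In the direction $(\delta,\varepsilon)$ with $\varepsilon>0$, every active linear constraint has nonpositive derivative, and every active quadratic constraint has derivative at most $-\varepsilon$. This direction is therefore feasible, and $(\delta,0)\in T((z,r);\Omega)$. By Proposition~\ref{prop:BN}, both $(\delta,0)$ and $(0,1)$ belong to $T(\infty_I;\Omega)$.

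Finally, let $(z_k,r_k)\in\Omega$ escape. Since $0\in\Omega$, the vector $-(z_k,r_k)/r_k$ is tangent to $\Omega$ at $(z_k,r_k)$. It tends to $(0,-1)$, because $r_k$ is at least a fixed positive multiple of $\|z_k\|^2$. Thus the convex cone $T(\infty_I;\Omega)$ also contains $(0,-1)$, and so it contains $V^\circ\times\R$.
\end{proof}

\subsection{A Realization Procedure}

The input of the construction is a system of strict inequalities, with no convexity assumption.

\begin{definition}
An \emph{admissible set} is a nonempty set
\begin{equation}\label{eq:U}
U=\{y=(u,w)\in\R^n\times\R^p\mid\ell_j(y)>0\ (1\le j\le m),\ h_i(y)>0\ (1\le i\le\kappa)\},
\end{equation}
where the $\ell_j$ are affine, the $h_i$ are polynomials of degree at most two, and the inequalities $\ell_j(y)>0$ alone imply $\|y\|\le\rho$ for some $\rho>0$. We allow $p=0$. Put
\[
C_U:=\{d\in\R^n\mid\ip{u}{d}\le0\text{ for all }(u,w)\in U\}.
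\]
\end{definition}

The projection of $U$ to $\R^n$ contains a closed ball, with center $u_0$ and radius $\varepsilon>0$, say. Therefore $e:=-u_0/\varepsilon$ satisfies
\begin{equation}\label{eq:e}
\|d\|\le\ip{e}{d}\quad\text{for all }d\in C_U.
\end{equation}
Fix any vector $e$ with this property. Homogenize the data by
\[
\hat\ell_j(s,y):=s\,\ell_j(y/s),\qquad\hat h_i(s,y):=s^2h_i(y/s)=\ip{H_i(s,y)}{(s,y)},
\]
with $H_i$ symmetric. After multiplying the $\ell_j$ and $h_i$ by positive constants, we may assume that $\|\nabla\ell_j\|\le1$ and $\|H_i\|\le\frac12$.

We use the variables $z=(t,s,u,w,\xi,\eta)$, where $t,s\in\R$ and $\xi,\eta\in\R^{p+2}$, and we keep writing $y=(u,w)$. Set $M:=3\rho+2$ and $\Phi(z):=(t+\ip{e}{u},s,w)\in\R^{p+2}$. With vector inequalities read componentwise, define
\begin{equation}\label{eq:construction}
\begin{aligned}
P&:=\{z\mid0\le t\le s,\ \ t\le\hat\ell_j(s,y)\ (1\le j\le m),\ \ \Phi(z)\le\xi,\ \ -\Phi(z)\le\eta\},\\
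q_0(z)&:=M(t^2+s^2)+\|y\|^2+\|\xi\|^2+\|\eta\|^2,\\
q_i(z)&:=q_0(z)+Mts-\hat h_i(s,y)\qquad(1\le i\le\kappa),\\
\Omega_U&:=\{(z,r)\mid z\in P,\ q_i(z)\le r\ (0\le i\le\kappa)\}.
\end{aligned}
\end{equation}
The term $Mts$ has two purposes. For $t>0$, it allows $q_0$ to be the largest form only when $y/s\in U$. It also tilts the gradients of the other forms so far that they do not affect the tangent cone. The variables $\xi$ and $\eta$ remove the auxiliary directions.

\begin{proposition}\label{prop:real}
Let $U$ be admissible, and let $I=\{1\}$ select the coordinate $t$. Then $\Omega_U\subset\R^{n+3p+7}$ is defined by a strictly feasible system of $m+2p+6$ linear and $\kappa+1$ convex quadratic inequalities. Its recession cone is a ray, and
\[
T(\infty_I;\Omega_U)=\iota(C_U)\times\R,\qquad\text{where}\quad\iota(d):=(-\ip{e}{d},0,d,0,0,0).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Lemma~\ref{lem:hom} applies.} We have $Mts\ge-\frac M2(t^2+s^2)$, $\hat h_i(s,y)\le\frac12(s^2+\|y\|^2)$, and $M\ge2$. Hence all $q_i$ are positive definite. All inequalities are strict if we take $y\in U$, $s=1$, a small $t>0$, large $\xi$ and $\eta$, and then a large $r$. With $P_+$, $f$, and $V$ as in Lemma~\ref{lem:hom}, it remains to show that $V^\circ=\iota(C_U)$.

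\smallskip\emph{Step 2: $\iota(C_U)\subset V^\circ$.} Let $d\in C_U$ and $\tau:=\ip{e}{d}$, so that $\tau\ge\|d\|$. The inequality $t\ge0$ is never active on $P_+$. The vector $\iota(d)$ satisfies all the other inequalities defining $P$, because
\[
-\tau\le0,\qquad-\tau\le-\|d\|\le\hat\ell_j(0,(d,0)),\qquad\Phi(\iota(d))=0.
\]
It remains to consider the gradients. Let $z\in P_+$. Then $s>0$ and $\ell_j(y/s)>0$ for all $j$, so $\|y\|\le\rho s$. If $q_0(z)=f(z)$, then $\hat h_i(s,y)\ge Mts>0$ for all $i$, which means that $y/s\in U$. In this case
\[
\ip{\nabla q_0(z)}{\iota(d)}=-2Mt\tau+2\ip{u}{d}\le0.
\]
For $i\ge1$ and every $z\in P_+$,
\begin{align*}
\ip{\nabla q_i(z)}{\iota(d)}&=-2Mt\tau+2\ip{u}{d}-Ms\tau-2\ip{H_i(s,y)}{(0,d,0)}\\
&\le\big(2\rho-M+(1+\rho)\big)s\tau\le0.
\end{align*}

\emph{Step 3: $V^\circ\subset\iota(C_U)$.} Let $\delta=(\delta_t,\delta_s,\delta_u,\delta_w,\delta_\xi,\delta_\eta)\in V^\circ$. Fix $y=(u,w)\in U$ and $s=1$. Take $t\in(0,1]$ so small that $t\le\ell_j(y)$ and $Mt\le h_i(y)$ for all $i,j$. The value $\Phi(z)$ does not depend on $\xi$ or $\eta$. For every $\xi\ge\Phi(z)$ and $\eta\ge-\Phi(z)$, we have $z\in P_+$ and $q_0(z)=f(z)$. Thus
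\begin{equation}\label{eq:test}
M(t\delta_t+\delta_s)+\ip{u}{\delta_u}+\ip{w}{\delta_w}+\ip{\xi}{\delta_\xi}+\ip{\eta}{\delta_\eta}\le0.
\end{equation}
Sending one coordinate of $\xi$ or $\eta$ to $+\infty$ shows that $\delta_\xi\le0$ and $\delta_\eta\le0$.

On the other hand, the choice $\xi=\Phi(z)=-\eta$ makes the last $2p+4$ inequalities of $P$ active. Hence
\[
\Phi(\delta)\le\delta_\xi\le0,\qquad-\Phi(\delta)\le\delta_\eta\le0.
\]
It follows that $\Phi(\delta)=\delta_\xi=\delta_\eta=0$, that is, $\delta=\iota(\delta_u)$. Now \eqref{eq:test} reads $Mt\delta_t+\ip{u}{\delta_u}\le0$. Letting $t\searrow0$ gives $\ip{u}{\delta_u}\le0$. Since $y\in U$ was arbitrary, $\delta_u\in C_U$.
\end{proof}

The following example shows that the polyhedrality assertion of Theorem~\ref{thm:one} fails for two quadratic inequalities.

\begin{example}\label{ex:lorentz}
Let $n\ge3$ and $U:=\{u\in(-2,2)^n\mid(u_1+1)^2+u_2^2+\dots+u_n^2<\frac12\}$, so that $p=0$ and $\kappa=1$. Then $C_U=\{d\mid\|d\|\le\sqrt2\,d_1\}$ is the Lorentz cone. The set $\Omega_U$ has two quadratic inequalities, and its tangent cone at infinity is linearly isomorphic to $C_U\times\R$.
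\end{example}

\subsection{A Characterization up to a Line}

To reach all semialgebraic cones, we use the standard device of introducing variables for monomials. Since equations are not available in \eqref{eq:U}, each monomial is enclosed between two variables.

\begin{lemma}\label{lem:lift}
Every nonempty bounded open semialgebraic set $S\subset\R^n$ is the projection of an admissible set $U\subset\R^n\times\R^p$.
\end{lemma}

\begin{proof}
After an affine change of coordinates, assume that $S\subset(0,1)^n$. By the finiteness theorem \cite[Theorem~2.7.2]{BCR}, an open semialgebraic set is a finite union of solution sets of finite systems of strict polynomial inequalities. By distributivity, $S=\bigcap_a\bigcup_b\{u\mid f_{ab}(u)>0\}$ for finitely many polynomials $f_{ab}$. Hence $S$ is the projection of
\[
S':=\Big\{x=(u,\lambda)\in(0,1)^{n'}\ \Big|\ F_a(x):=\sum_b\lambda_{ab}f_{ab}(u)>0\text{ for all }a\Big\}.
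\]
For every monomial $x^\alpha$ with $2\le|\alpha|\le\max_a\deg F_a$, choose a factorization $x^\alpha=x_ix^\beta$. Introduce variables $y^-_\alpha,y^+_\alpha\in(0,1)$ subject to
\[
y^-_\alpha<x_iy^-_\beta,\qquad y^+_\alpha>x_iy^+_\beta,
\]
where $y^\pm_\beta$ means $x^\beta$ if $|\beta|=1$. In each inequality $F_a(x)>0$, replace such a monomial by $y^-_\alpha$ if its coefficient is positive and by $y^+_\alpha$ otherwise. Let $U$ be the solution set of the resulting system, with all variables in $(0,1)$.

By induction on $|\alpha|$, we have $y^-_\alpha\le x^\alpha\le y^+_\alpha$ on $U$, so $U$ projects into $S'$. Conversely, if $x\in S'$, then $y^\pm_\alpha:=(1\pm\varepsilon)^{|\alpha|-1}x^\alpha$ gives a point of $U$ for small $\varepsilon>0$.
\end{proof}

\begin{theorem}\label{thm:univ}
For a nonempty cone $C\subset\R^n$, the following are equivalent:
\begin{enumerate}[\rm(i)]
\item $C$ is closed, convex, and semialgebraic;
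\item $C\times\R$ is linearly isomorphic to $T(\infty_I;\Omega)$ for some convex quadratic set $\Omega$ and some index set $I$;
\item assertion {\rm(ii)} holds with $I=\{1\}$ and a strictly feasible system.
\end{enumerate}
If these conditions hold and $C$ is pointed, then the set in {\rm(iii)} can be chosen so that $\Omega^\infty$ is a ray.
\end{theorem}

\begin{proof}
Clearly (iii) implies (ii). Assume (ii). By Proposition~\ref{prop:BN}, $T(\infty_I;\Omega)$ is a closed convex cone, and it consists of the vectors $d$ satisfying
\[
\forall\varepsilon>0\ \exists\gamma\ \forall x\in\Omega:\quad\|\pi_I(x)\|\ge\gamma\ \Longrightarrow\ \exists\lambda\ge0\ \exists x'\in\Omega:\ \|d-\lambda(x'-x)\|<\varepsilon.
\]
It is semialgebraic by the Tarski--Seidenberg theorem, which gives (i).

Assume (i), and suppose first that $C$ is pointed. Then $S:=\{u\in\inte C^\circ\mid\|u\|<1\}$ is nonempty, bounded, open, and semialgebraic, and $S^\circ=C$. Lemma~\ref{lem:lift} provides an admissible set $U$ with $C_U=C$. Since $\iota$ is linear and injective, Proposition~\ref{prop:real} shows that $\Omega_U$ has all the required properties.

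In general, $C$ is linearly isomorphic to $C'\times\R^b$, where $C':=C\cap(C\cap-C)^\perp$ is pointed, closed, convex, and semialgebraic. Let $\Omega'$ be the set obtained for $C'$. By Proposition~\ref{prop:BN}, $T(\infty_I;\Omega'\times\R^b)=T(\infty_I;\Omega')\times\R^b$, and (iii) follows.
\end{proof}

We finish the section by showing that both the extra line and the use of a proper index set are necessary.

\begin{proposition}\label{prop:line}
There is no convex quadratic set $\Omega$ and index set $I$ for which $T(\infty_I;\Omega)$ is linearly isomorphic to a Lorentz cone of dimension at least three.
\end{proposition}

\begin{proof}
Suppose that $T:=T(\infty_I;\Omega)$ is such a cone. The polyhedral cone $\Omega^\infty\subset T$ is generated by finitely many nonzero vectors $d_1,\dots,d_l$. Each $v\in N^M(\infty_I;\Omega)$ is nonpositive on $T$ and, by Lemma~\ref{lem:basic}(iii), vanishes at some $d_i$. Within its span, a Lorentz cone has at most one supporting hyperplane through a given nonzero point. By Lemma~\ref{lem:basic}(i), $T$ is therefore defined in its span by at most $l$ linear inequalities, a contradiction.
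\end{proof}

\begin{remark}\label{rem:full}
If $I$ contains all coordinates, then $T(\infty_I;\Omega)$ is polyhedral for every convex quadratic set. Indeed, Proposition~\ref{prop:BN} and Lemma~\ref{lem:basic}(ii) give $\Omega^\infty\subset T(\infty_I;\Omega)\subset\Omega^\infty+\R d$ for each nonzero $d\in\Omega^\infty$. If $\Omega^\infty$ is a ray, the tangent cone lies in a line. Otherwise, every facet of $\Omega^\infty$ contains a nonzero vector, and the tangent cone equals $\Omega^\infty$.
\end{remark}

\section{Lower Bounds for Cones at Infinity}

Proposition~\ref{prop:real} keeps track of the size of the system. In this section we use this to bound from below the cost of computing and of describing the cones.

\subsection{Computational Complexity}

The class $\exists\R$ consists of the decision problems that reduce in polynomial time to deciding an existential sentence about real polynomial equations and inequalities with integer coefficients. It contains NP. The class $\forall\R$ consists of the complementary problems. We use three known results.
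\begin{enumerate}[\rm(a)]
\item Given a graph and an integer $\beta\ge0$, it is NP-complete to decide whether some cut has more than $\beta$ edges \cite{GJS}.
\item Given signs $\chi_{abc}\in\{\pm1\}$ for $1\le a<b<c\le\nu$, it is $\exists\R$-complete to decide whether there are $w_1,\dots,w_\nu\in\R^2$ with $\chi_{abc}\det(w_b-w_a,w_c-w_a)>0$ for all $a<b<c$; see \cite{Mn,Sh} and \cite[Section~4]{Ma}.
\item An existential formula with integer polynomials of bounded degree is equivalent to a quantifier-free formula whose polynomials have degree less than $2^b$ and integer coefficients of absolute value at most $2^{2^b}$. Here $b$ is a fixed polynomial in the length of the formula \cite[Theorem~14.16]{BPR}.
\end{enumerate}

An \emph{instance} consists of a system of linear and convex quadratic inequalities with rational coefficients, an index set $I$, and a rational vector. The system is promised to be strictly feasible, with $\pi_I(\Omega)$ unbounded.

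\begin{theorem}\label{thm:hard}
For such instances:
\begin{enumerate}[\rm(i)]
\item membership in $T(\infty_I;\Omega)$ is $\forall\R$-complete, and membership in $N(\infty_I;\Omega)$ is $\exists\R$-complete;
\item if only two inequalities are quadratic, these problems are co-NP-hard and NP-hard, respectively.
\end{enumerate}
The hardness assertions remain true when $I=\{1\}$, $\Omega^\infty$ is a ray, $T(\infty_I;\Omega)$ is a line or a half-plane, and every inequality of the system except $x_1\ge0$ is asymptotically active.
\end{theorem}

\begin{proof}
\emph{Step 1: hardness.} Let $\varphi_1,\dots,\varphi_\kappa$ be integer polynomials of degree at most two on $\R^p$, with a common value $-\gamma\le0$ at the origin. Consider the question whether
\begin{equation}\label{eq:source}
\varphi_1(w)>0,\ \dots,\ \varphi_\kappa(w)>0\quad\text{for some }w\in(-1,1)^p.
\end{equation}
It is $\exists\R$-hard by (b), because the inequalities there are invariant under positive scaling. It is NP-hard for $\kappa=1$ by (a). Indeed, for a graph with edge set $E$, take $\varphi_1(w)=\sum_{ab\in E}(w_a-w_b)^2-4\beta$; by convexity, the supremum of the sum over the cube is four times the size of a maximum cut.

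Define
\[
U:=\{(u,w)\in(-1,1)\times(-1,1)^p\mid\varphi_i(w)-(\gamma+1)u>0,\ i=1,\dots,\kappa\}.
\]
This set contains $(u,0)$ for $u$ slightly larger than $-1$. It contains a point with $u>0$ exactly when \eqref{eq:source} holds. Thus $C_U=\{0\}$ if \eqref{eq:source} holds, and $C_U=\R_+$ otherwise.

In both cases $e=1$ satisfies \eqref{eq:e}. Take $\rho=p+1$, take the functions $1\pm y_l$ as the $\ell_j$, and normalize the $h_i$ by one common rational factor. Then \eqref{eq:construction} is computed in polynomial time and has $\kappa+1$ quadratic inequalities. By Proposition~\ref{prop:real}, the tangent cone is a line or a half-plane, and
\[
\eqref{eq:source}\text{ holds}\iff(\iota(1),0)\notin T(\infty_I;\Omega_U)\iff(-1,0,\dots,0)\in N(\infty_I;\Omega_U).
\]
At the point with $t=s=1$, $y=0$, $\xi=\Phi(z)=-\eta$, and $r=f(z)$, all inequalities except $t\ge0$ and $q_0\le r$ are active. The inequality $q_0\le r$ is active at $(z,f(z))$ for the points $z$ in Step~3 of the proof of Proposition~\ref{prop:real}. Passing to $(kz,k^2f(z))$ shows that all these inequalities are asymptotically active.

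\smallskip\emph{Step 2: membership as a limit condition.} Let $\Omega\subset\R^n$ and $\bar a\in\R^n$ be the set and the vector of an instance. For $X=(X_1,X_2,X_3)$ with positive entries, consider the following statements.
\begin{itemize}
\item $\Theta_T(X)$: there are $x\in\Omega$ and $v\in N(x;\Omega)$ with $\|\pi_I(x)\|\ge X_3$, $\|v\|\le X_2$, and $\ip{v}{\bar a}\ge1$.
\item $\Theta_N(X)$: there are $x^i\in\Omega$ and $v^i\in N(x^i;\Omega)$, $i=1,\dots,n$, with $\|\pi_I(x^i)\|\ge X_3$, $\|v^i\|\le X_2$, and $X_1\|\bar a-\sum_iv^i\|\le1$.
\end{itemize}
By \eqref{eq:KKT}, both are existential formulas of polynomial length and bounded degree. Say that a statement holds \emph{eventually} if it holds for all large $X_1$, all large $X_2$, and all large $X_3$, where each threshold may depend on the preceding variables. We claim that
\[
\bar a\notin T(\infty_I;\Omega)\iff\Theta_T\text{ holds eventually},\qquad
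\bar a\in N(\infty_I;\Omega)\iff\Theta_N\text{ holds eventually}.
\]
For the implications from right to left, fix $X_1$ and $X_2$, let $X_3\to\infty$, and take cluster points of the bounded normals. These lie in $N^M(\infty_I;\Omega)$. Since $X_1$ may be arbitrarily large, Lemma~\ref{lem:basic}(i) applies.

Conversely, if $\bar a\notin T(\infty_I;\Omega)$, the same lemma gives a limiting normal $v$ with $\ip{v}{\bar a}=2$. If $\bar a\in N(\infty_I;\Omega)$, it gives, together with Carath\'eodory's theorem, $n$ limiting normals whose sum is within $1/(2X_1)$ of $\bar a$. In either case, once $X_2$ exceeds the norms of these vectors, the statement holds for every $X_3$.

\smallskip\emph{Step 3: removing the limits.} We use repeated squaring, as in \cite{SS} and \cite[Proposition~3.5]{Ma}. Apply (c) to $\Theta\in\{\Theta_T,\Theta_N\}$, put $D:=2^b$, and let
\[
\Gamma:=\{X\mid X_1\ge2^{4D},\ X_2\ge X_1^D,\ X_3\ge X_2^D\}.
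\]
Consider a nonzero polynomial in the quantifier-free formula. Order its monomials lexicographically, comparing first the exponents of $X_3$, then those of $X_2$, and then those of $X_1$. On $\Gamma$, each monomial other than the leading one is at most $1/X_1$ times the leading one. There are fewer than $2^{3D}$ monomials, and the coefficients are integers bounded by $2^D$. Hence the polynomial has constant sign on $\Gamma$.

Consequently, $\Theta$ has a constant truth value on $\Gamma$. It holds eventually if and only if it holds at $X_1=2^{4D}$, $X_2=X_1^D$, $X_3=X_2^D$. These numbers arise from $2$ by $3b+2$ squarings. With one new variable for each squaring, we obtain an existential sentence of polynomial length. This proves the upper bounds in (i).
\end{proof}

\begin{remark}\label{rem:marginal}
For a marginal function $m(x)=\inf_yF(x,y)$, \cite[Proposition~4.24]{BN} estimates the subdifferential of $m$ at infinity from above by $\{\alpha\mid(\alpha,0,-1)\in N(\infty_I;\epi F)\}$, where $I$ selects $x$. Let $F$ be the indicator function of a set $\Omega_U$ from Step~1, with $x=t$. Then $m$ is always the indicator function of $\R_+$, and $N(\infty_I;\epi F)=N(\infty_I;\Omega_U)\times\R_-$. The estimating set is $\R$ if \eqref{eq:source} holds and $\R_+$ otherwise. Evaluating this estimate is therefore $\exists\R$-hard, even when the marginal function is known.
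\end{remark}

\begin{remark}
Unless $\mathrm{P}=\mathrm{NP}$, the quadratic inequality in Corollary~\ref{cor:poly} cannot be replaced by one second-order cone inequality. For $\beta>0$ and $I=\{1\}$, consider
\[
\Omega=\{(t,s,w)\mid t\ge0,\ \|w\|_\infty\le s,\ \|Aw\|\le\beta s+t\}.
\]
If $\|Aw\|\le\beta$ whenever $\|w\|_\infty\le1$, the last inequality is redundant and $(-1,0,0)\in T(\infty_I;\Omega)$. Otherwise, it is active along a ray with $t>0$. It then gives a limiting normal with first coordinate $-1$, so $(-1,0,0)\notin T(\infty_I;\Omega)$. Distinguishing these cases is a containment problem of the kind studied in \cite{FO}, and it includes problem (a).
\end{remark}

\subsection{Semidefinite Lifts}

A \emph{semidefinite lift of size $l$} of a convex set represents it as an affine image of an affine section of the cone of positive semidefinite $l\times l$ matrices. Affine images and sections of the set then have lifts of the same size. Sets that have a lift are called \emph{spectrahedral shadows}. This class contains the convex quadratic sets. It is preserved by finite sums, products, and intersections, by linear images and preimages, and by taking closures, conic hulls, and polars \cite[Chapter~3]{NPl}. We use two further results.
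\begin{enumerate}[\rm(a),start=4]
\item There is $\alpha>0$ such that every semidefinite lift of the correlation polytope $\conv\{xx^\top\mid x\in\{0,1\}^\nu\}$ has size at least $2^{\alpha\nu^{2/13}}$ \cite[Theorem~1.1]{LRS}.
\item For $\nu\ge5$, the cone of \emph{copositive} matrices, that is, of symmetric $\nu\times\nu$ matrices $Y$ with $\ip{Yx}{x}\ge0$ for all $x\ge0$, is not a spectrahedral shadow \cite{BKT}.
\end{enumerate}

\begin{theorem}\label{thm:lifts}
Let $I=\{1\}$.
\begin{enumerate}[\rm(i)]
\item For every $\nu\ge2$, there is a convex quadratic set $\Omega$ with $O(\nu^2)$ variables, $O(\nu^2)$ linear inequalities, and two quadratic inequalities such that every semidefinite lift of $N(\infty_I;\Omega)$ has size at least $2^{\alpha\nu^{2/13}}$.
\item There is a convex quadratic set $\Omega$ with twelve quadratic inequalities such that neither $T(\infty_I;\Omega)$ nor $N(\infty_I;\Omega)$ is a spectrahedral shadow.
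\end{enumerate}
\end{theorem}

\begin{proof}
Let $W$ be an admissible set. Let $\psi$ be a quadratic polynomial that is nonnegative on $W$, and assume that $Z:=\{\zeta\in\cl W\mid\psi(\zeta)=0\}$ is nonempty. With $p=0$, define the admissible set
\[
U:=\{(\theta,\varepsilon,\zeta)\mid\zeta\in W,\ |\theta-1|<\varepsilon<\tfrac12,\ \psi(\zeta)<\varepsilon\}.
\]
On the compact set $\cl U$ we have $\theta\ge\frac12$ and $\varepsilon\ge0$. Its points with $\varepsilon=0$ are exactly $(1,0,\zeta)$ for $\zeta\in Z$. Hence $C_U^\circ=\cone\conv\cl U$ and
\[
\conv Z=\{\zeta\mid(1,0,\zeta)\in C_U^\circ\}.
\]
By Proposition~\ref{prop:real}, $N(\infty_I;\Omega_U)=\{(v,0)\mid\iota^\top v\in C_U^\circ\}$. Since $\iota^\top$ is surjective, $C_U^\circ$ is a linear image of this cone. Thus every lift of $N(\infty_I;\Omega_U)$ yields a lift of $\conv Z$ of the same size. Note that $\Omega_U$ has two more quadratic inequalities than $W$.

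(i) In the variables $x_i$ and $X_{ij}$, $1\le i<j\le\nu$, let $W$ be given by the strict McCormick inequalities \cite{Mc}
\[
0<x_i<1,\qquad\max\{0,x_i+x_j-1\}<X_{ij}<\min\{x_i,x_j\},
\]
and let $\psi:=\sum_ix_i(1-x_i)$. The set $W$ contains every point with $x\in(0,1)^\nu$ and $X_{ij}=x_ix_j$. It follows that $Z$ consists of the points with $x\in\{0,1\}^\nu$ and $X_{ij}=x_ix_j$. So $\conv Z$ is linearly isomorphic to the correlation polytope, and (d) applies.

(ii) In the variables $x\in\R^4$ and $X_{ij}$, $1\le i\le j\le4$, let $W$ be given by
\[
x_i>0,\qquad\sum_ix_i<1,\qquad0<X_{ij}<2,\qquad X_{ij}>x_ix_j.
\]
Ten of these inequalities are quadratic. With $\psi:=\sum_{i\le j}(X_{ij}-x_ix_j)$, the set $Z$ consists of the points with $x\ge0$, $\sum_ix_i\le1$, and $X_{ij}=x_ix_j$. An affine map sends each such point to $\tilde x\tilde x^\top$, where $\tilde x:=(x,1-\sum_ix_i)\in\R^5$. The polar of the image of $\conv Z$ is the negative of the cone of copositive $5\times5$ matrices. By (e), $\conv Z$ has no lift. Hence $N(\infty_I;\Omega_U)$ has none, and by polarity neither does $T(\infty_I;\Omega_U)$.
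\end{proof}

\begin{remark}
The set in Theorem~\ref{thm:lifts}(ii) is the intersection of twelve sets of the form \eqref{eq:one}. These sets, their recession cones, and their tangent and normal cones at infinity are all spectrahedral shadows. So the normal cone at infinity of the intersection cannot be obtained from them by finitely many of the operations listed above. No exact intersection rule of that form holds for all convex quadratic sets.
\end{remark}

If a linear matrix inequality is allowed, the copositive cone arises directly, and $\Omega$ can itself be a cone.

\begin{example}
Let $\nu\ge2$, let $I$ select $t$, and consider the cone
\[
\Omega:=\{(t,X)\mid t\ge0,\ X\succeq0,\ X_{ij}+t\le0\text{ for }i\ne j\},
\]
where $X$ is a symmetric $\nu\times\nu$ matrix. We claim that
\[
T(\infty_I;\Omega)=\{(\tau,Y)\mid Y\text{ is copositive},\ Y_{ij}+\tau\le0\text{ for }i\ne j\}.
\]
For a vector $z$ with positive entries, the ray through $(\min_{i\ne j}z_iz_j,\ \|z\|^2\mathrm{Id}-zz^\top)$ lies in $\Omega$, and $(0,-zz^\top)$ is normal to $\Omega$ along it. For $z=(1,\dots,1)$, all inequalities $X_{ij}+t\le0$ are active on this ray. This proves the inclusion $\subset$.

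Conversely, let $(t,X)\in\Omega$ with $t>0$. The off-diagonal entries of $X$ are negative. By the Perron--Frobenius theorem, $\ker X$ is zero or is spanned by a positive vector. If $(\tau,Y)$ belongs to the right-hand side and $\varepsilon>0$, then $Y+\varepsilon\,\mathrm{Id}$ is positive definite on $\ker X$. Hence $(\tau,Y+\varepsilon\,\mathrm{Id})$ is a feasible direction at $(t,X)$, and Proposition~\ref{prop:BN} gives the inclusion $\supset$.
\end{example}

\section{Conclusion}

For arbitrary index sets, the polyhedral description of the cones at infinity in \cite{BN} extends to one convex quadratic inequality and no further. A second quadratic inequality can make the cones nonpolyhedral and makes membership hard. With sufficiently many, every closed convex semialgebraic cone appears, up to a linear isomorphism and a product with a line.

We leave three questions open.
\begin{itemize}
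\item \emph{Pointed cones.} Theorem~\ref{thm:univ} identifies all cones containing a line that occur for convex quadratic sets. Which pointed cones occur? Proposition~\ref{prop:line} gives one obstruction.
\item \emph{Semidefinite representability.} The least number of quadratic inequalities for which the cones can fail to be spectrahedral shadows lies between two and twelve. What is its value?
\item \emph{A fixed number of quadratic inequalities.} Does membership in the normal cone at infinity belong to NP when this number is fixed?
\end{itemize}

\end{document}
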